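# Nearly Horizon-Free Offline Reinforcement Learning from Corrupted Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in episodic time-homogeneous Markov Decision Processes (MDP) with total reward at most $1$. An adversary who has read the whole log may rewrite an $\alpha$ fraction of its $K$ episodes. Let $H$ be the horizon and $d_m$ the minimum visiting frequency of a state-action pair.

- For offline policy evaluation and optimization, we give polynomial-time algorithms with error $\widetilde O\big(1/\sqrt{Kd_m}+\alpha/d_m\big)$. This is minimax optimal up to logarithmic factors and has no higher-order term. The optimization bound of Ren et al. (2021) requires $\alpha=0$ and has an extra term $S/(Kd_m)$, where $S$ is the number of states.
- Every method that sees only the pooled transitions, including the plug-in method, has error $\Omega(\min\{1,H\alpha/d_m\})$.

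The upper bounds extend to linear MDP with anchor points. Our main tool is an entropy form of the law of total variance. It lets us summarize an episode by a vector of small Euclidean norm, from which all $H$ Bellman backups can be recovered.

## 1 Introduction

Offline reinforcement learning evaluates and improves policies using only logged experience. A basic question is whether long episodes make these tasks statistically harder. For time-homogeneous MDP with total reward at most $1$, Ren et al. (2021) showed that they essentially do not. They bounded the error of plug-in offline policy evaluation (OPE) by $\widetilde O(1/\sqrt{Kd_m})$, and the gap of plug-in offline policy optimization (OPO) by
$$\widetilde O\left(\frac1{\sqrt{Kd_m}}+\frac{S}{Kd_m}\right).$$

These results assume that every logged episode is authentic, and they depend on this heavily. A transition of probability $1/H$ can change the value by a constant, and one false episode can report order $H$ such transitions. A single false episode therefore causes constant plug-in error until $Kd_m$ is of order $H$. This leads to the question:

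> *Can offline reinforcement learning remain horizon-free when some episodes are written by an adversary?*

We show that it can.

- For OPE and OPO, we obtain error $\widetilde O(1/\sqrt{Kd_m}+\alpha/d_m)$ (Theorems 1, 3 and 5). In particular, the optimal clean-data rate survives $\sqrt{Kd_m}$ arbitrary episodes. Theorem 3, on OPO, is our main result.
- The term $\alpha/d_m$ is unavoidable. Methods that forget which transitions came from the same episode lose a further factor $H$ (Theorems 2 and 4).

To our knowledge, these are the first nearly horizon-free offline guarantees with optimal dependence on the fraction of corrupted episodes.

**Technique Overview.** Optimization presents two difficulties. First, a false episode must have little more influence than a false transition. Second, the adversary can correlate the learned values with the authentic samples, so sample splitting does not restore independence. A union bound over value functions would bring back the factor $S$.

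We handle both with a factorization of the Bellman backups (Lemma 1). It represents an authentic episode by a short vector, with no polynomial loss in the number of states or backups. Clipping these vectors limits the adversary's influence. Adding Gaussian noise to their sum then hides its choices. The remaining computations use a random subsample so small that it is corrupted with probability only $\widetilde O(\alpha/d_m)$.

**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat tabular evaluation and optimization, Section 6 treats anchor points, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related Work

Table 1 compares optimization bounds, with total reward scaled to $1$ and logarithms omitted.

| Analysis | Corrupted episodes | Sub-optimality gap |
|---|---|---|
| Yin and Wang (2021) | No | $1/\sqrt{Kd_m}+H^{3/2}\sqrt S/(Kd_m)$ |
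| Ren et al. (2021) | No | $1/\sqrt{Kd_m}+S/(Kd_m)$ |
| Lower bound, pooled methods | Yes | $H\alpha/d_m$ |
| This work | Yes | $1/\sqrt{Kd_m}+\alpha/d_m$ |
| Lower bound, all methods | Yes | $1/\sqrt{Kd_m}+\alpha/d_m$ |

*Table 1: Time-homogeneous tabular OPO. All bounds are capped at a constant.*

**Horizon-Free Reinforcement Learning.** The closest work is Ren et al. (2021). Wang et al. (2024) give horizon-free offline bounds in terms of the size of a model class. Online results include Wang et al. (2020), Zhang et al. (2021) and Zhou et al. (2026). All assume authentic transitions.

**Corrupted Data.** Zhang et al. (2022) and Ye et al. (2023) study corrupted offline data, and Chen et al. (2023) study Byzantine data sources. Their bounds are not horizon-free. Qiao and Valiant (2018) showed that batch structure improves robustness in distribution learning. Episodes play the role of batches here.

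**Sources of Our Tools.** Clipping and noise come from differential privacy, whose links to robustness and generalization are known (Dwork and Lei, 2009; Dwork et al., 2015). Our factorization is a weighted version of the tree mechanism (Dwork et al., 2010; Chan et al., 2011). Our change of measure is the Rényi argument of Mironov (2017).

Correcting a reference value function is the variance-reduction idea of Sidford et al. (2018). Chen et al. (2026) use it with optimistic supersolutions and halving errors in discounted MDP, as our outer loop does. Staggered correction sweeps appear in parallel ODE solvers (Christlieb et al., 2010). Evaluation by spliced trajectories follows Fonteneau et al. (2013) and Wang et al. (2020).

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\lesssim$ for inequality up to an absolute constant. For failure probability $\delta$, let
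$$L=\lceil c_0\log(2SAHK/\delta)\rceil,$$
where $c_0$ is a large absolute constant. "With high probability" (w.h.p.) means with failure probability at most $\mathrm{poly}(S,A,H,K,L)e^{-L}$.

### 3.1 Markov Decision Process

There are $S$ states, $A$ actions and a known initial distribution $\mu$. A pair $x=(s,a)$ produces an outcome $\omega=(r,s')\sim P_x$, whose law does not depend on the step. We write $r(x)$ for the mean reward, and $P_xf$ and $\mathrm{Var}_xf$ for the mean and variance of $f$.

The value of a policy is $V_h^\pi(s)$, and $v^\pi=\mathbb E_\mu V_1^\pi$. Stars denote optimal values. We write $V^\pi_\rho$ and $V^*_\rho$ when $r$ is replaced by a step-dependent reward $\rho$.

For $W=(W_h)_{h\le H}$, set $W_{H+1}=0$ and $(PW)_h(x)=P_xW_{h+1}$. Inequalities such as $W\ge r+PW$ are meant at every $(h,s,a)$. A Markov policy and a starting point $(t,s)$ define an *occupancy* $\nu(g)=\mathbb E\sum_{h\ge t}g_h(x_h)$. Telescoping gives
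$$\nu(W-PW)=W_t(s).\tag{1}$$

**Assumption 1 (Bounded Total Reward).** Rewards lie in $[0,1]$, and $V_h^*(s)\le1$ for all $h,s$.

Ren et al. (2021) state an almost-sure bound for trajectories started from $\mu$, and use $V_h(s)\le1$ for all $h,s$ in their proofs. We assume only the latter.

### 3.2 Offline Reinforcement Learning

The *clean log* consists of $K$ independent episodes of $H$ transitions $(x_h,\omega_h)$. Within an episode, $x_h$ may depend arbitrarily on the past, and $\omega_h\sim P_{x_h}$ given the past and $x_h$. This covers unknown behavior policies, which may differ across episodes, and queries to a generative model.

**Assumption 2 (Data Coverage).** Every pair occurs at least $KHd_m$ times in the clean log.

This assumption is an event. In our upper bounds, $\delta$ bounds the probability that it holds while the conclusion fails.

The adversary knows the MDP, the clean log and the algorithm, but not the algorithm's random bits. It replaces at most $C=\alpha K$ episodes by arbitrary lists of $H$ transitions. The learner receives the modified log, the integer $C$ and $d_m$. Throughout,
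$$k=Kd_m,\qquad\text{so that}\qquad \alpha/d_m=C/k.$$
A learner is *pooled* if it uses the log only through its multiset of transitions.

## 4 Offline Policy Evaluation

Evaluation is the easier task, and it shows why the episode structure helps.

### 4.1 The Spliced Estimator

Assign the episodes independently and uniformly to $G=\lfloor k/(8L)\rfloor$ groups. In each group, simulate one trajectory of the target Markov policy $\pi$, answering each visit to $x$ with the group's next unused outcome of $x$. Record the return clipped to $[0,6L]$, or $0$ if the outcomes run out. Let $\hat v^\pi$ be the average record, and $0$ if $G=0$.

### 4.2 Theoretical Guarantee

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$|\hat v^\pi-v^\pi|\lesssim L^2\left(\frac1{\sqrt{Kd_m}}+\frac\alpha{d_m}\right).$$

**Theorem 2.** Let $H\ge4$ be even, $d_m\le1/10$ and $Kd_m\ge1$. For every estimator, there are a two-state MDP satisfying Assumption 1, a target policy, a logging scheme and an adversary with the following property. With probability at least $3/8$, Assumption 2 holds and the error is $\Omega(\min\{1,\alpha/d_m\})$. For pooled estimators, the same holds with error $\Omega(\min\{1,H\alpha/d_m\})$.

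**Remark.** Ren et al. (2021, Theorems 2 and 4) show that, already on clean data, every OPE or OPO method has worst-case error $\Omega(1/\sqrt{Kd_m})$ with probability above $1/4$. Thus both terms of Theorem 1 are necessary.

### 4.3 Proof Sketch

Clean groups produce independent trajectories of $\pi$. A corrupted episode changes at most one bounded record, however many false transitions it contains. Details are in Appendix A.1.

## 5 Offline Policy Optimization

### 5.1 Planning with Clipped and Noisy Backups

The algorithm uses a feature construction (Lemma 1) and a subroutine Solve (Lemma 2). Solve takes a reward and returns a value estimate and a policy.

Replace $C$ by $\max\{C,1\}$. For suitable absolute constants $c_1,c_2$, put
$$M=\lceil\log_2K\rceil,\qquad R=c_1L^2\sqrt H,\qquad \beta=c_2\left(\frac{L^{5/2}}{\sqrt k}+\frac{L^{11/2}C}{k}\right).$$

One *run* proceeds as follows. Only step 3(c) reads the "bulk" episodes. All other steps read fresh outcomes from the "seed" episodes, and need $N_{\rm seed}=O(L^9H)$ outcomes per pair in total.

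1. Put each episode independently in the seed with probability $p=2N_{\rm seed}/(kH)$. Otherwise put it in one of $M$ bulk parts, chosen uniformly. If $p>1/2$ or the seed is too small, return a fixed policy.
2. Compute the upper estimate $\bar r$ of the reward (Appendix D.1) from $49LH$ outcomes per pair. Set $(W,\pi)=\mathrm{Solve}(\bar r)$.
3. For $i=1,\dots,M$:

   (a) Replace $W_h$ by $\min_{t\le h}W_t$, clipped to $[0,4]$.

   (b) Construct the features $\psi_x$ and vectors $w_{x,h}$ of Lemma 1. Let $\psi_x^0$ be the mean of $\psi_x$ over $H$ further seed outcomes.

   (c) For each episode in bulk part $i$, form the vector $Z=(Z_x)_x$ with blocks
   $$Z_x=\sum_{h:\,x_h=x}\left(H^{-1/2},\ \psi_x(\omega_h)-\psi_x^0\right).$$
   Project each $Z$ onto the ball of radius $R$. Sum these vectors and add $\mathcal N(0,(2CR)^2I)$. Write block $x$ of the result as $(\tilde n_x/\sqrt H,\tilde Z_x)$.

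   (d) Set
   $$\hat\psi_x=\psi_x^0+\frac{\tilde Z_x}{\max\{\tilde n_x,1\}},\qquad Y_h(x)=\langle w_{x,h},\hat\psi_x\rangle+\frac{\beta\|w_{x,h}\|}{\sqrt H}.$$

   (e) Set $(W',\pi)=\mathrm{Solve}(\min\{0,Y-W\})$ and replace $W$ by $W+W'$.
4. Return $\pi$.

Perform $K$ runs with independent random bits. The output $\hat\pi$ draws one of the returned policies uniformly at the start of the episode and follows it.

### 5.2 Theoretical Guarantee

**Theorem 3.** Under Assumptions 1 and 2, against every adversary, with probability at least $1-\delta$,
$$v^*-v^{\hat\pi}\lesssim L^9\left(\frac1{\sqrt{Kd_m}}+\frac\alpha{d_m}\right).$$
The algorithm uses $\mathrm{poly}(S,A,H,K,L)$ arithmetic operations.

**Theorem 4.** Both lower bounds of Theorem 2 hold for the sub-optimality gap of policy optimization, even when the learner may output randomized history-dependent policies.

**Remark.** The minimax gap is therefore $\widetilde\Theta(\min\{1,1/\sqrt{Kd_m}+\alpha/d_m\})$. Model-based planning on the empirical MDP is pooled, so no sharper analysis of that planner could give Theorem 3.

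**Remark.** A subsample that is likely to be clean has $O(1/\alpha)$ episodes. Running an optimal clean-data learner on it gives only $\sqrt{\alpha/d_m}$. Step 3(c) obtains linear dependence on $\alpha$ by using the contaminated bulk as well.

### 5.3 Proof Sketch

The central lemma represents all backups of $W$ through features with polylogarithmic total variance.

**Lemma 1 (Factorization).** Fix $W$ with values in $[0,4]$, nonincreasing in $h$, and satisfying $W\ge PW$. From $2LH+1$ independent outcomes per pair, one can compute feature maps $\psi_x$ and vectors $w_{x,h}$ of dimension $O(H^2)$ such that, w.h.p.,

- (F1) $\langle w_{x,h},\psi_x(r,s')\rangle=r+W_{h+1}(s')$;
- (F2) $P_x\|\psi_x-P_x\psi_x\|^2\lesssim L^3$ and $\sup_\omega\|\psi_x(\omega)\|^2\lesssim LH$;
- (F3) $\nu(\|w\|^2)\lesssim L^3$ for every occupancy $\nu$.

By (F2), authentic episodes are not clipped. By (F3), the added noise costs only $\widetilde O(C/k)$ along any policy.

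The second lemma solves a problem to constant relative accuracy from very little data. Say that $\rho$ has *scale* $u$ if $V_\rho^*\ge-u$ and $\nu(\rho^+)\le u$ for all $\nu$, where $\rho^+=\max\{\rho,0\}$. Call $(W,\pi)$ an *$\varepsilon$-certificate* for $\rho$ if
$$W\ge\rho+PW\qquad\text{and}\qquad W-V^\pi_\rho\le\varepsilon.$$
By (1), this implies $V_\rho^*\le W\le V_\rho^*+\varepsilon$.

**Lemma 2 (Solver).** Given a fixed reward $\rho$ and $O(L^8H)$ independent outcomes per pair, Solve returns, w.h.p., a $(u/2)$-certificate for every scale $u$ of $\rho$.

On clean data, each iteration halves the error, up to the error of $Y$. If the seed is clean, the noise makes the corrupted run close in distribution to the clean run. Averaging over runs turns the probability $pC$ of a corrupted seed into an additive loss.

## 6 Extensions to Linear MDP with Anchor Points

In the anchor model used by Ren et al. (2021), there are $d$ anchor pairs $z$ and known probability weights $\lambda^x$ such that
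$$r(x)=\sum_z\lambda_z^xr(z),\qquad P(s'\mid x)=\sum_z\lambda_z^xP(s'\mid z).$$
The log contains only anchor transitions.

**Theorem 5.** Suppose Assumption 1 holds and every anchor occurs at least $KHd_m$ times in the clean log. Then the bounds of Theorems 1 and 3 are attainable with $L=\lceil c_0\log(2dHK/\delta)\rceil$.

**Remark.** The corresponding OPO bound of Ren et al. (2021) requires clean data and has an additional term $d/(Kd_m)$.

## 7 Conclusion

We determined, up to logarithms, the minimax error of offline evaluation and optimization with adversarially corrupted episodes. The horizon enters only logarithmically, provided the learner uses the grouping of transitions into episodes.

Our constants and logarithmic factors are large. The optimizer needs bounds on $\alpha$ and $d_m$, uses independence of the clean episodes, and outputs a mixture of policies. It would be useful to remove these restrictions.

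## Appendix A. Proof of the Main Theorems

We use two facts about a random split of the clean log.

*Counts.* Suppose each episode enters a part independently with probability $q$. An episode contributes at most $H$ visits to a pair. Hence, given a log satisfying Assumption 2, Chernoff's bound gives
$$\Pr(\text{the part has fewer than }qkH/2\text{ visits to }x)\le e^{-qk/8}.\tag{2}$$

*Outcomes.* Given the split, the parts are independent. Each can be generated from an independent array $\omega_{x,j}\sim P_x$, $j\ge1$, by answering the $j$-th visit to $x$ with $\omega_{x,j}$. We apply concentration to these infinite arrays and then intersect with the event that the counts suffice. We never condition on the counts.

### A.1 Proof for Offline Policy Evaluation

If $G=0$, the bound is trivial. Otherwise, (2) shows that w.h.p. every clean group has at least $H$ outcomes per pair. The simulations then agree with those on the infinite arrays, which are $G$ independent trajectories of $\pi$.

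Let $X$ be the return of one trajectory. When its running sum first exceeds $3j$, that sum is at most $3j+1$. By Assumption 1 and Markov's inequality, the remainder exceeds $2$ with probability at most $1/2$. Thus $\Pr(X>3j)\le2^{-j}$, and clipping at $6L$ changes the mean by at most $6\cdot4^{-L}$.

Hoeffding's inequality bounds the sampling error by $6L\sqrt{L/G}$ w.h.p. Corruption changes at most $C$ records, which moves the average by at most $6LC/G$. Since $G\ge k/(16L)$, Theorem 1 follows. ∎

### A.2 Proof for Offline Policy Optimization

We may assume $C\ge1$ and $k\ge c_3L^9C$ for a large constant $c_3$, since otherwise the bound is trivial. Then $p\le1/2$. By (2), w.h.p. the seed suffices and every bulk part contains at least $kH/(4L)\ge H$ visits to each pair.

**Lemma 3 (Correction).** Suppose $W\ge\rho+PW$ and $W-V_\rho^*\le u$. Let $e=Y-\rho-PW\ge0$ and $\rho'=\min\{0,Y-W\}$. Then $\rho'$ has scale $u$. If $(W',\pi)$ is an $\varepsilon'$-certificate for $\rho'$, then $(W+W',\pi)$ is an $(\varepsilon'+\max_\nu\nu(e))$-certificate for $\rho$. The maximum is over the occupancies of $\pi$.

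*Proof.* Put $\Delta=W-\rho-PW\ge0$. Then $-\Delta\le\rho'\le\min\{0,e-\Delta\}$. By (1), $V^\pi_{-\Delta}=V^\pi_\rho-W$ for every policy. Hence $V_{\rho'}^*\ge-u$, which gives the scale.

Next, $W'\ge-\Delta+PW'$ gives $W+W'\ge\rho+P(W+W')$. Finally,
$$W+W'-V_\rho^\pi=W'-V_{-\Delta}^\pi\le W'-V^\pi_{\rho'}+V_e^\pi.\qquad∎$$

**Lemma 4 (One Iteration on Clean Data).** Suppose $W$ satisfies the hypotheses of Lemma 1 after step 3(a). Then w.h.p. $e=Y-r-PW$ is nonnegative, and $\nu(e)\le\varepsilon_0$ for every $\nu$, where
$$\varepsilon_0=O\left(L^4/\sqrt k+L^7C/k\right).$$

*Proof.* The function $W$ is independent of the data used in this iteration, so Lemma 1 applies. Fix features satisfying it.

By (F2) and the vector Bernstein inequality (5), w.h.p. the mean of $\psi_x$ over $n$ fresh outcomes is within $O(L^2/\sqrt n)$ of $P_x\psi_x$. This holds simultaneously for all $H\le n\le KH$. In particular, $\|\psi_x^0-P_x\psi_x\|\lesssim L^2/\sqrt H$.

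*No episode is clipped.* An episode vector $Z$ is a sum of three vectors.

- The count coordinates have norm at most $\sqrt H$.
- The terms $\psi_{x_h}(\omega_h)-P_{x_h}\psi_{x_h}$, placed in block $x_h$, are martingale differences. By (F2) and (5), their sum has norm $O(L^2\sqrt H)$ w.h.p.
- The $H$ centering errors have total norm $O(L^2\sqrt H)$.

For large $c_1$, a union bound shows that all episode vectors have norm at most $R$.

*Accuracy.* Let $n_x\ge kH/(4L)$ be the count of $x$ in this bulk part, and $\bar\psi_x$ the corresponding feature mean. Let $\xi_x$ be the noise in $\tilde Z_x$. Gaussian tail bounds give, w.h.p.,
$$|\tilde n_x-n_x|\lesssim CR\sqrt{HL},\qquad|\langle w_{x,h},\xi_x\rangle|\lesssim CR\sqrt L\,\|w_{x,h}\|.$$
Thus $|\tilde n_x/n_x-1|\lesssim L^{7/2}C/k$, which is at most $1/2$. Now write
$$\hat\psi_x-P_x\psi_x=(\bar\psi_x-P_x\psi_x)+\Big(\frac{n_x}{\tilde n_x}-1\Big)(\bar\psi_x-\psi_x^0)+\frac{\xi_x}{\tilde n_x}.$$
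Bounding the three terms in order,
$$|\langle w_{x,h},\hat\psi_x-P_x\psi_x\rangle|\lesssim\frac{\|w_{x,h}\|}{\sqrt H}\left(\frac{L^{5/2}}{\sqrt k}+\frac{L^{11/2}C}k+\frac{L^{7/2}C}k\right).$$
For large $c_2$, (F1) gives $0\le e_h(x)\le2\beta\|w_{x,h}\|/\sqrt H$. Cauchy–Schwarz and (F3) then give $\nu(e)\le2\beta\sqrt{\nu(\|w\|^2)}\lesssim\beta L^{3/2}$. ∎

**A run on the clean log.** By (4) and $\mathrm{Var}_xr\le r(x)$, we have $\bar r\ge r$ and $\nu(\bar r)\le1+3/7+2/7\le2$. So $\bar r$ has scale $2$. Lemma 2 gives
$$W\ge r+PW,\qquad W-V^*\le u\tag{3}$$
with $u=3$.

Suppose (3) holds with $u\le3$. Then $0\le W\le4$, so the clipping in step 3(a) does nothing. Let $\widetilde W_h=\min_{t\le h}W_t$. For $t\le h$, time-homogeneity gives
$$W_t(s)\ge r(x)+P_xW_{t+1}\ge r(x)+P_x\widetilde W_{h+1}.$$
Hence $\widetilde W$ satisfies (3) and the hypotheses of Lemma 1.

Lemmas 2–4 show that the iteration ends with a $(u/2+\varepsilon_0)$-certificate for $r$. Since $\varepsilon_0\le1$, the induction continues. After $M$ iterations, w.h.p. the policy has gap at most
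$$\varepsilon_1=3/K+2\varepsilon_0.$$

Let $q(\mathcal D)$ be the probability, over the random bits, that a run on a log $\mathcal D$ has gap above $\varepsilon_1$. For large $c_0$, we have shown that the clean log satisfies
$$\mathbb E\big[q(\mathcal D)\mathbf 1\{\text{Assumption 2}\}\big]\le\delta/(2K^2).$$
By Markov's inequality, outside an event of probability $\delta/2$, Assumption 2 implies $q(\mathcal D)\le K^{-2}$.

**A run on the corrupted log.** Fix such a $\mathcal D$, and any $\mathcal D'$ that differs from it in at most $C$ episodes. The seed contains a changed episode with probability at most $pC$. Fix a split for which it does not. Let $C_i$ be the number of changed episodes in bulk part $i$.

The returned policy is a function of the seed and the $M$ noisy sums. Given the first $i-1$ sums, the runs on $\mathcal D$ and $\mathcal D'$ use the same features and centers. Their $i$-th sums are therefore Gaussians with covariance $(2CR)^2I$. By clipping, their means are at distance at most $2C_iR$.

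For Gaussians with covariance $\tau^2I$ and means at distance $t$, the likelihood ratio has second moment $e^{t^2/\tau^2}$. By successive conditioning, the likelihood ratio of the whole sequence has second moment at most
$$\exp\Big(\sum_iC_i^2/C^2\Big)\le\exp(1)<4$$
under the clean run. By Cauchy–Schwarz, an event of clean probability $q$ has corrupted probability at most $2\sqrt q$. Averaging over splits with Jensen's inequality gives
$$q(\mathcal D')\le pC+2\sqrt{q(\mathcal D)}\le pC+2/K.$$

Gaps lie in $[0,1]$, so one run on $\mathcal D'$ has expected gap at most $\varepsilon_1+pC+2/K$. Given $\mathcal D'$, the gap of $\hat\pi$ is the average of $K$ independent such gaps. Hoeffding's inequality adds at most $\sqrt{L/K}$, except with probability $\delta/2$. Since $pC\lesssim L^9C/k$ and $k\le K$, the bound follows.

The features have dimension $O(H^2)$ and Solve takes polynomial time (Appendix D.3). This proves Theorem 3. ∎

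## Appendix B. Proof of the Lower Bounds

**The instances.** Let $\varepsilon\le1/4$. There are states $0,1$ and actions $1,2$, and evaluation starts at state $0$. State $0$ has reward $0$. State $1$ is absorbing and has reward $1/H$. In $\mathcal M_i$, action $i$ moves from $0$ to $1$ with probability $\varepsilon/H$, and the other action stays at $0$.

Put $v_0=\varepsilon(H-1)/(2H)\ge3\varepsilon/8$. For $j\le H$ we have $1-(1-\varepsilon/H)^j\ge\frac78j\varepsilon/H$. Hence both optimal values are at least $7v_0/8$.

Until absorption, a policy follows a random action sequence whose law does not depend on $i$. By a union bound, its two probabilities of absorption within $j$ steps sum to at most $j\varepsilon/H$. Its two values therefore sum to at most $v_0$. So it has gap at least $3v_0/8\ge\varepsilon/8$ in one instance.

For evaluation, "always play action 1" has value at least $7v_0/8$ in $\mathcal M_1$ and value $0$ in $\mathcal M_2$. Every estimate has error at least $\varepsilon/8$ in one instance.

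**The log.** Start $K_0=\lceil4k\rceil$ episodes at state $0$ and the others at state $1$. Note that $K_0\le5k\le K/2$. Every episode consists of $H/2$ rounds, each playing action $1$ and then action $2$.

Couple the instances so that absorption occurs in the same rounds. Let $X$ be the number of episodes that move from $0$ to $1$. Since $\mathbb EX\le K_0\varepsilon/2$, the event $E=\{X\le2K_0\varepsilon\}$ has probability at least $3/4$. On $E$, every pair occurs at least $K_0H/4\ge kH$ times, so Assumption 2 holds.

It suffices to make the learner's inputs identical on $E$. It then has error at least $\varepsilon/8$, together with $E$, with probability at least $3/8$ in one of the instances.

**General learners.** Take $\varepsilon=\min\{1/4,C/(2K_0)\}$. On $E$ we have $X\le C$. The adversary replaces these $X$ episodes by episodes that remain at state $0$. The two logs now coincide.

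**Pooled learners.** Take $\varepsilon=\min\{1/4,C\lfloor H/3\rfloor/(2K_0)\}$. The clean logs differ only in their $X$ absorption rounds, which are
$$0\xrightarrow{1}1\xrightarrow{2}1\ \text{ in }\mathcal M_1,\qquad0\xrightarrow{1}0\xrightarrow{2}1\ \text{ in }\mathcal M_2.$$
On $E$, the adversary rewrites $\lceil X/\lfloor H/3\rfloor\rceil\le\min\{C,K_0\}$ of the episodes that start at state $1$. It writes $X$ three-step cycles into them. Each cycle is $1\xrightarrow{1}0$ followed by the absorption round of the *other* instance. It pads with $1\xrightarrow{1}1$ and reports the true state rewards.

The two multisets of transitions now coincide. Theorems 2 and 4 follow. ∎

## Appendix C. Proof for Linear MDP with Anchor Points

For evaluation, answer a visit to $x$ by drawing $z\sim\lambda^x$ and reading the next outcome of $z$. The simulated state process and the conditional mean rewards are correct. Appendix A.1 uses nothing else.

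For optimization, compute $\bar Pf$, $\bar r$ and $Y$ at the anchors, and extend them to other pairs by averaging with $\lambda^x$. For every function $f$ of the next state, the law of total variance gives
$$\sum_z\lambda_z^x\mathrm{Var}_zf\le\mathrm{Var}_xf.$$
By Cauchy–Schwarz, (4) therefore holds at all pairs once it holds at the anchors. The same is true for rewards, with the variance replaced by the mean. This preserves Lemma 2 and the initialization.

The bound (7) on $\|w_{z,h}\|^2$ is a nonnegative combination of $1/H$, $r(z)$ and next-state variances. Its coefficients do not depend on $z$. Thus $\sum_z\lambda_z^x\|w_{z,h}\|^2$ satisfies (7) at $x$, and hence (F3).

The proof of Lemma 4 gives
$$0\le e_h(x)\le2\beta\Big(H^{-1}\sum_z\lambda_z^x\|w_{z,h}\|^2\Big)^{1/2},$$
so its conclusion is unchanged. All union bounds now range over anchors rather than pairs. The rest of Appendix A.2 applies as written. ∎

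## Appendix D. Proof of Technical Lemmas

### D.1 Concentration Inequalities

Consider $n\ge2$ i.i.d. variables in an interval of length $\ell$, with standard deviation $\sigma$. Let $\hat\sigma^2$ be the unbiased sample variance. Each of the following fails with probability at most $2e^{-L}$:

- The sample mean is within $\sigma\sqrt{2L/n}+2\ell L/(3n)$ of its expectation (Bernstein's inequality).
- $|\hat\sigma-\sigma|\le\ell\sqrt{2L/(n-1)}$ (Maurer and Pontil, 2009, Theorem 10).

For $|f|\le B$, define the *upper estimate*
$$\bar P_xf=\min\big\{B,\ \text{sample mean of }f+\hat\sigma\sqrt{2L/n}+7BL/n\big\}.$$
We take $B=\|f\|_\infty$ for value functions and $B=1$ for rewards. The two inequalities, with $\ell=2B$, give w.h.p.
$$0\le\bar P_xf-P_xf\le3\sqrt{L\,\mathrm{Var}_xf/n}+14BL/n.\tag{4}$$

We also use the following consequence of Pinelis (1994, Theorem 3.4). Suppose Euclidean martingale differences $d_j$ satisfy $\|d_j\|\le B$ and $\sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\le V$ almost surely. Then, with probability at least $1-2e^{-L}$,
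$$\Big\|\sum_jd_j\Big\|\le2\big(\sqrt{VL}+BL\big).\tag{5}$$

### D.2 Proof of Lemma 1

Put $U_h=W_h/4$ for $1\le h\le H$. Extend it by $U_h=1$ for $h\le0$ and $U_h=0$ for $h>H$. Then $U$ is nonincreasing in $h$, and $U_h(s)\ge P_{(s,a)}U_{h+1}$ for every integer $h$.

For an integer interval $J=[i,j)$, define
$$g_J=U_i-U_j\in[0,1],\qquad v_x(J)=\mathrm{Var}_x\sqrt{g_J}.$$
The functions $g_J$ are additive in $J$, and sum to at most $1$ over disjoint intervals.

**Step 1: an entropy law of total variance.** We claim that for every fixed $J$, every policy and every starting point,
$$\mathbb E\sum_hv_{x_h}(h+J)\lesssim L.\tag{6}$$

Let $F_h=g_{h-1+J}$. Because the kernel does not depend on the step, each process $U_{h+i}(s_h)$ is a supermartingale in $[0,1]$. The process $F_h(s_h)$ is a difference of two of them. Therefore
$$\mathbb E\sum_h|F_h(s_h)-P_{x_h}F_{h+1}|\le2.$$

Let $\phi(y)=-y\log y$. The inequality $\log t\le t-1$ gives $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$. Take $y=F$ and $z=P_xF$, and average. This yields
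$$\mathrm{Var}_x\sqrt F\le\phi(P_xF)-P_x\phi(F).$$
Also, integrating $|\phi'(y)|\le1+\log H+\log^+(1/(Hy))$ gives
$$|\phi(y)-\phi(z)|\le(1+\log H)|y-z|+1/H\qquad(y,z\in[0,1]).$$

Add and subtract $\phi(F_h(s_h))$ in each summand. The terms $\phi(F_h(s_h))-P_{x_h}\phi(F_{h+1})$ telescope in expectation to at most $1$. The remaining terms sum to at most $2(1+\log H)+1$. This proves (6).

**Step 2: a variance bound on a dyadic grid.** Let $T$ be the power of two in $[H,2H)$. For $\theta\in\{0,\dots,T-1\}$, let $\mathcal G_\theta$ consist of the intervals
$$\theta+[i2^j,(i+1)2^j),\qquad i\in\mathbb Z,\quad0\le j\le\log_2T.$$
We call $j$ the level. Intervals missing $[0,H]$ have $g_J=0$ and are discarded. This leaves $O(H)$ intervals, of which at most two are at the top level. Define
$$\sigma_x^2(\theta,J)=1/H+\max\{v_x(J'):J\subseteq J'\in\mathcal G_\theta\}.$$
We claim that
$$\sum_{J\in\mathcal G_\theta}\frac{\mathrm{Var}_xg_J}{\sigma_x^2(\theta,J)}\lesssim L^3.$$

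Fix $x,\theta$ and drop them from the notation. Let $m_J=Pg_J$. Since $P\sqrt{g_J}\le\sqrt{m_J}$, we have $P(\sqrt{g_J}-\sqrt{m_J})^2\le2v(J)$. Split $P(g_J-m_J)^2$ over three regions.

*(i) $g_J\le8m_J$.* Here $(g_J-m_J)^2\le15m_J(\sqrt{g_J}-\sqrt{m_J})^2$. After division by $\sigma^2(J)$, the contribution is at most $30m_J$.

*(ii) $8m_J<g_J\le1/H$.* Here $(g_J-m_J)^2\le g_J/H$, so the contribution is at most $m_J$. Since $\sum m_J\le1$ at each level, regions (i) and (ii) contribute $O(L)$ in total.

*(iii) $g_J>\max\{8m_J,1/H\}$.* Here $(g_J-m_J)^2\le g_J^2$. Moreover $y<g_J\le2y$ and $m_J<y/4$ for some $y\in\{1/2,1/4,\dots,1/T\}$.

Fix $y$, and consider the maximal grid intervals $J'$ with $m_{J'}\le y/4$. Each is at the top level or has a parent of mean above $y/4$. Each level has at most $4/y$ such parents, so there are $O(L/y)$ maximal intervals.

For one such $J'$, sum over its subintervals at one level. Pointwise,
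$$\sum_{J\subseteq J'}g_J^2\mathbf 1\{y<g_J\le2y\}\le2y\,g_{J'}\mathbf 1\{g_{J'}>y\}\le8y\big(\sqrt{g_{J'}}-\sqrt{m_{J'}}\big)^2.$$
The expectation is at most $16y\,v(J')$. Every denominator $\sigma^2(J)$ is at least $1/H+v(J')$, so the contribution is at most $16y$. Summing over $O(L/y)$ maximal intervals, $O(L)$ levels and $O(L)$ values of $y$ proves the claim.

**Step 3: the features.** With $2LH+1$ outcomes, w.h.p. the sample standard deviations of $r$ and of all $\sqrt{g_J}$ are accurate to $1/\sqrt H$.

Let $\hat\sigma_x(\theta,J)$ be $2/\sqrt H$ plus the largest sample standard deviation of $\sqrt{g_{J'}}$ over $J\subseteq J'\in\mathcal G_\theta$. Then
$$\sigma_x(\theta,J)\le\hat\sigma_x(\theta,J)\le4\sigma_x(\theta,J).$$
Similarly, let $\hat\sigma_x^r$ be $2/\sqrt H$ plus the sample standard deviation of $r$. Then $1/H+\mathrm{Var}_xr\le(\hat\sigma_x^r)^2\lesssim1/H+r(x)$. Define
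$$\psi_x(r,s')=\left(\frac r{\hat\sigma_x^r},\ \Big(\frac{g_J(s')}{\sqrt T\,\hat\sigma_x(\theta,J)}\Big)_{\theta,\ J\in\mathcal G_\theta}\right).$$
Step 2, averaged over $\theta$, gives the first part of (F2). The second part follows because all $\hat\sigma^2\ge1/H$ and $\sum g_J^2\le1$ at each level.

**Step 4: the vectors $w_{x,h}$.** In grid $\theta$, let $J_j$ be the level-$j$ interval containing $h$, and let $J_j^+$ be the next interval at that level. Let $\mathcal C_\theta(h)$ consist of the top-level $J_j^+$ and of those $J_j^+$ that share a parent with $J_j$. These intervals partition $[h+1,t)$ for some $t>H$, so their functions $g_J$ sum to $U_{h+1}$.

Give $w_{x,h}$ the entry $\hat\sigma_x^r$ in the reward coordinate. Give it the entry $4\hat\sigma_x(\theta,J)/\sqrt T$ at each coordinate with $J\in\mathcal C_\theta(h)$, and zero elsewhere. Then (F1) holds.

There are $O(L)$ intervals in $\mathcal C_\theta(h)$, and all their strict ancestors are among the $J_j$. Therefore
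$$\|w_{x,h}\|^2\lesssim r(x)+\frac LH+\frac LT\sum_\theta\sum_j\big(v_x(J_j)+v_x(J_j^+)\big).\tag{7}$$
For uniform $\theta$, the laws of the translated intervals $J_j-h$ and $J_j^+-h$ do not depend on $h$. We may therefore apply (6) to each possible translate and average. Together with $\nu(r)\le1$, this gives $\nu(\|w\|^2)\lesssim1+L+L^3$, which is (F3). ∎

### D.3 Proof of Lemma 2

Append zero-reward steps so that the horizon is $L^D\le LH$, with $D\le L$. A certificate has $W\ge0$ on the appended steps, so it restricts to a certificate for the original problem. Put
$$\eta=\frac1{50L^2},\qquad\zeta=\frac\eta{50},\qquad b=\frac L{\zeta^2}=O(L^5).$$

We define Solve recursively on intervals $I$ whose length is a power of $L$. Values, occupancies, scales and certificates on $I$ refer to the problem that ends with $I$. We prove that every call returns an $\eta u$-certificate for every scale $u$ of its input.

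**Construction.** If $|I|=1$, return $W=\max_a\rho$ and a maximizing policy. Otherwise, split $I$ into consecutive equal intervals $I_1,\dots,I_L$.

A *sweep* for a reward treats $I_L,\dots,I_1$ in that order. For $j<L$, it adds $\bar PW$ to the reward at the last step of $I_j$, where $W$ is its own result on $I_{j+1}$. It then calls Solve on $I_j$. The sweep returns the concatenated values and policies.

Solve makes a first sweep for $\rho$, obtaining $W$. It makes a second sweep for
$$\rho'=\min\{0,\rho+\bar PW-W\},$$
obtaining $(W',\pi)$. It returns $(W+W',\pi)$. Each upper estimate made directly by this call uses $b|I|$ outcomes.

**Sharing the samples.** Read the outcomes of all pairs in parallel, in $L+1$ stages. In stage $i$, the first sweep treats $I_{L+1-i}$ and the second treats $I_{L+2-i}$, whenever these intervals exist.

Each stage first reads $b|I|$ new outcomes per pair and computes the upper estimates that its two subcalls need. These involve only values from earlier stages. In particular, $\rho'$ on $I_j$ needs the first sweep only on $I_j\cup I_{j+1}$. The two subcalls then read the *same* next block of outcomes. Neither uses the other's result.

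By induction, every estimated function is determined by outcomes that precede the batch used to estimate it. There are at most $3\cdot2^D\le3LH$ estimates per step and pair. So the computation is polynomial, and w.h.p. (4) holds for every estimate.

The number $N_j$ of outcomes per pair used at length $L^j$ satisfies $N_0=0$ and $N_j=(L+1)(bL^j+N_{j-1})$. Hence
$$N_D\le L^D\cdot LbD(1+1/L)^D\lesssim L^8H.$$
The rest of the proof is deterministic given (4), and proceeds by induction on $|I|$. The base case is exact.

**One sweep.** We show that a sweep for a reward of scale $u$ gives a $5L\eta u$-certificate. Suppose it has produced a $5(L-j)\eta u$-certificate on the intervals after $I_j$. Since $|V_\rho^*|\le u$ and $5L\eta\le1$, we have $|W|\le2u$ there.

The added reward therefore lies in $[-2u,2u]$. By (4), it exceeds $PW$ by an amount between $0$ and $2u(3\zeta+14\zeta^2)\le\eta u$.

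The subproblem on $I_j$ has scale $4u$. Indeed, its positive rewards total at most $3u$ in expectation. Also, a $\rho$-optimal policy earns at least $-2u$ within $I_j$ before the added reward.

The subcall thus has error at most $4\eta u$. Concatenation preserves $W\ge\rho+PW$ and increases the bound on $W-V_\rho^\pi$ by at most $5\eta u$. This proves the claim.

**Two sweeps.** The first sweep gives $\|W\|_\infty\le2u$. By Lemma 3, $\rho'$ has scale $5L\eta u$. The second sweep therefore has error at most $(5L\eta)^2u=\eta u/2$.

Let $e=\bar PW-PW$, and let $\nu$ be an occupancy of the returned policy. By Lemma 3, it remains to show $\nu(e)\le\eta u/2$.

Put $\Delta=W-\rho-PW\ge0$. The second sweep's certificate gives $-\nu(\rho')\le2u$. Since $\Delta\le e-\rho'$, we get $\nu(\Delta)\le2u+\nu(e)$. Using $|y|=2y^+-y$ and (1),
$$\nu(|W-PW|)\le2\nu(\rho^++\Delta)+2u\le8u+2\nu(e).$$
Applying (1) to $W^2$ gives
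$$\nu\big(P(W^2)-(PW)^2\big)\le\nu\big(W^2-(PW)^2\big)\le4u\,\nu(|W-PW|)\le(6u+\nu(e))^2.$$
Finally, sum (4) over at most $|I|$ steps and apply Cauchy–Schwarz:
$$\nu(e)\le3\zeta\big(6u+\nu(e)\big)+28\zeta^2u.$$
Thus $\nu(e)\le20\zeta u\le\eta u/2$, which completes the induction. ∎
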